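\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sset}{\mathcal S}
\newcommand{\h}{\mathsf h}
\newcommand{\hh}{\widehat{\mathsf h}}
\newcommand{\hS}{\widehat S}
\newcommand{\tS}{\widetilde S}
\newcommand{\Sm}{\mathsf S}
\newcommand{\K}{\mathsf K}
\newcommand{\V}{\mathsf V}
\newcommand{\NA}{\mathcal N_A}
\newcommand{\NMC}{\mathcal N_{MC}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Multirate Perturbed Prox-Preconditioned SPIDER algorithm:\\
optimal complexity bounds for heterogeneous finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

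\begin{document}
\maketitle

\begin{abstract}
The {\tt 3P-SPIDER} algorithm of Fort and Moulines solves nonconvex composite
problems whose preconditioned gradient is an average of $n$ integrals, each
estimated by Monte Carlo. We determine the complexity of this problem for every
list of Lipschitz constants $L_1,\dots,L_n$ and Monte Carlo variances
$\sigma_1^2,\dots,\sigma_n^2$. For fixed conditioning and initial gap, a multirate
version of the algorithm reaches precision $\epsilon$ with
$O(n+\sqrt n\,L_{(2/3)}/\epsilon)$ approximations of an integral, where
$L_{(2/3)}$ is the power mean of order $2/3$ of the $L_i$. This is smaller, by a
factor of up to $\sqrt n$, than the arithmetic mean obtained by importance
sampling. In the same run, the $\epsilon^{-2}$ term of the number of draws is
governed by an explicit quantity $\V\le 28\,(n^{-1}\sum_iL_i^{1/3}\sigma_i^{2/3})^3$.
Both bounds, with their dependence on the condition number $\kappa$ of the
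preconditioner, are optimal up to universal constants among randomized
algorithms, when $\kappa$ exceeds a universal constant and $\epsilon$ is small.
\end{abstract}

\noindent\textbf{Keywords.} Finite sum optimization, Variance reduction, Variable
metric, Monte Carlo approximation, Minimax complexity.

\section{Introduction}
We look for a solution of
\begin{equation}\label{eq:problem}
s\in\Sset:\qquad 0\in\nabla W(s)+\partial g(s),
\end{equation}
where $\Sset\subseteq\R^q$ is closed and convex, $W$ is smooth and possibly
nonconvex, and $g$ is a convex penalty. The gradient is available only in the
preconditioned form
\begin{equation}\label{eq:field}
\h(s):=-B(s)^{-1}\nabla W(s)=\frac1n\sum_{i=1}^n\h_i(s),
\end{equation}
and each $\h_i(s)$ is an integral which has to be simulated. The standard example
is the Expectation-Maximization (EM) algorithm with an intractable E-step. Two
costs matter: the number $\NA$ of approximations of some $\h_i(s)$, and the number
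$\NMC$ of Monte Carlo draws. The examples of a data set are seldom alike, so we let
each $\h_i$ have its own Lipschitz constant $L_i$ and its own variance
$\sigma_i^2$. We write $L_{(p)}:=(n^{-1}\sum_iL_i^p)^{1/p}$.

Fort and Moulines \cite{FM21} built {\tt 3P-SPIDER} on the {\tt SARAH/SPIDER}
control variate \cite{sarah,spider}. Their Theorem~1 gives
$\NA=O(\sqrt n/\epsilon)$ and $\NMC=O(\sqrt n/\epsilon^2)$ for a squared residual
$\epsilon$. The same orders are obtained for biased samplers in \cite{FM23}; see
\cite{DFMW} for general mean fields. These methods sample indices uniformly, which
brings in the quadratic mean $L_{(2)}$. For exact gradients and $B=\mathrm I$,
importance sampling gives $\NA=O(n+\sqrt nL_{(1)}/\epsilon)$ \cite{HR,TSBR}. To our
knowledge this is the best bound in terms of the $L_i$ alone, and it is optimal
when they are all equal \cite{PTJ}. As for the draws, the minibatch proximal
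gradient method \cite{GLZ} needs $O(\epsilon^{-2})$ of them, with a constant equal
to the smoothness of $W$ times the variance of the oracle. This is optimal for a
single oracle \cite{ACDFSW}, but the method does not keep $\NA$ of order
$\sqrt n/\epsilon$.

This paper improves both constants with one algorithm (Theorem~\ref{th:upper}).
The mean $L_{(1)}$ becomes $L_{(2/3)}$, and the product of smoothness and variance
becomes a quantity $\V$ which is small when the noisy terms are not the rough ones.
Theorem~\ref{th:lower} gives matching lower bounds for each individual list
$(L_i,\sigma_i)_{i\le n}$, with no logarithmic gap.

Several ingredients are borrowed. Refreshing smooth terms less often is the idea
of lazy aggregation \cite{LAG}, and power means of order below one are known in
accelerated convex optimization \cite{AQRY}. Nested and tree-shaped control
variates come from \cite{ZXG,ABGGMU}. The allocation of samples follows Neyman
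\cite{Ney} and multilevel Monte Carlo \cite{Giles,RG}. The lower bound on $\NA$
uses sign tables with prescribed column sums, as in \cite{PTJ}. The new points
are the choice of two time scales per term, an almost orthogonality lemma for the
errors due to different scales, and a hard instance in which all scales act at once.

{\bf Notations.} $[n]^\star:=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$. For
a positive definite $B$, $\ps xy_B:=x^TBy$ and $\|x\|_B^2:=\ps xx_B$. The letters
$c,C$ denote positive universal constants which may change from line to line. All
maps are measurable, and $g=+\infty$ outside $\Sset$.

\section{The Multirate 3P-SPIDER algorithm}
The assumptions are those of \cite{FM21}.

\begin{assumption}\label{A1}
$\Sset$ is closed and convex, and $g$ is proper, convex and lower semi-continuous.
$W$ is $C^1$ on a neighborhood of $\Sset$, and $\nabla W$ is $L_{\dot W}$-Lipschitz
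on $\Sset$. The initial point satisfies $(W+g)(\hS_0)-\inf_\Sset(W+g)\le D$ for
some $D\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A2}
Equation \eqref{eq:field} holds on $\Sset$. Each $B(s)$ is symmetric with spectrum
in $[\vmin,\vmax]\subset(0,\infty)$, and $\h_i$ is $L_i$-Lipschitz with $L_i>0$.
\end{assumption}

\begin{assumption}\label{A3}
$\h_i(s)=\int\mathcal H_i\,\mathrm d\pi_{i,s}$, where $\pi_{i,s}$ can be sampled, and
$\int\|\mathcal H_i-\h_i(s)\|^2\mathrm d\pi_{i,s}\le\sigma_i^2$ for all $s\in\Sset$.
\end{assumption}

Finite $\sigma_i$ exist if and only if the constant
$C_v:=2\sup_sn^{-1}\sum_i\int\|\mathcal H_i-\h_i(s)\|^2\mathrm d\pi_{i,s}$ of
\cite{FM21} is finite. Each occurrence of $\hh_i(s;m)$ denotes the average of
$\mathcal H_i$ over $m\ge1$ fresh independent draws from $\pi_{i,s}$. It adds $1$ to
$\NA$ and $m$ to $\NMC$. Set
\[
\kappa:=\vmax/\vmin,\qquad a_i:=L_i/n,\qquad\varsigma_i:=\sigma_i/n,\qquad
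\bar\sigma:=\textstyle\sum_i\varsigma_i .
\]
The weighted proximal map and the stationarity criterion are
\[
\Prox_{B,\gamma g}(s):=\operatorname*{argmin}_{s'\in\Sset}
\Big\{\gamma g(s')+\tfrac12\|s'-s\|_B^2\Big\},\qquad
\Delta_\gamma(s):=\frac{\|\Prox_{B(s),\gamma g}(s+\gamma\h(s))-s\|^2}{\gamma^2}.
\]
The zeros of $\Delta_\gamma$ are the solutions of \eqref{eq:problem}.

In {\tt 3P-SPIDER} all the terms share one inner loop and one outer loop. Here
the term $\#i$ has its own control variate $\Sm_{i,r}$. It is updated every $w_i$
iterations, where $w_i\in\{1,2,4,\dots\}$, and restarted every $2^{J_i}w_i$
iterations.

\medskip\noindent\textbf{Algorithm 1 (Multirate 3P-SPIDER).}
Set $\Sm_{i,-1}=\Sm_{i,0}=\hh_i(\hS_0;m_i^{\rm init})$ for all $i$, and
$\tS^w_0=\hS_0$ for all $w$. For $k=0,\dots,N-1$:
\begin{enumerate}
\item For each $w\in\{w_1,\dots,w_n\}$ such that $r=k/w$ is a positive integer:
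\begin{enumerate}
\item Draw the \emph{anchor} $\tS^w_r$ uniformly among $\hS_{k-w},\dots,\hS_{k-1}$.
\item For each $i$ with $w_i=w$, let the \emph{level} $l$ of $r$ be the largest
$l\le J_i$ such that $2^l$ divides $r$. If $l=J_i$, set
$\Sm_{i,r}=\hh_i(\tS^w_r;m_{i,l})$. If $l<J_i$, toss an independent coin: with
probability $p_{i,l}$ set
\[
\Sm_{i,r}=\Sm_{i,r-2^l}+p_{i,l}^{-1}
\big\{\hh_i(\tS^w_r;m_{i,l})-\hh_i(\tS^w_{r-2^l};m_{i,l})\big\},
\]
and otherwise set $\Sm_{i,r}=\Sm_{i,r-2^l}$.
\end{enumerate}
\item Set $H_k=n^{-1}\sum_i\big(2\,\Sm_{i,\lfloor k/w_i\rfloor}
-\Sm_{i,\lfloor k/w_i\rfloor-1}\big)$.
\item Set $\hS_{k+1}=\Prox_{B(\hS_k),\gamma g}(\hS_k+\gamma H_k)$.
\end{enumerate}

Freezing a term for $w_i$ iterations creates a bias. The random anchors and the
extrapolation in Step~2 ensure that the biases from different periods add in
squares (Lemma~\ref{lem:haar}). Since the updates are linear, it is enough to store
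the sums of the $\Sm_{i,r}$ over the indices that share the pair $(w_i,J_i)$.

\section{Convergence in expectation and complexity bounds}
The two quantities which govern the complexity are
\begin{equation}\label{eq:LV}
\Lambda:=\Big(\sum_ia_i^{2/3}\Big)^{3/2}=\sqrt n\,L_{(2/3)},\qquad
\V:=\Big(\int_0^\infty\Big(\frac{\K(x)^3}{x}\Big)^{2/5}\frac{\mathrm dx}{x}\Big)^{5/2},
\end{equation}
where $\K(x):=\sum_i\min(a_ix,\varsigma_i)$ is a $K$-functional in the sense of real
interpolation \cite{BL}. Note that $\V^{1/3}$ is the norm of $x^{-1/3}\K(x)$ in
$L^{6/5}(\mathrm dx/x)$, and that the term $\#i$ has norm
$(15/4)^{5/6}a_i^{1/3}\varsigma_i^{2/3}$. The Minkowski and H\"older inequalities
therefore give
\begin{equation}\label{eq:Vbound}
\V\le28\Big(\frac1n\sum_iL_i^{1/3}\sigma_i^{2/3}\Big)^3\le28\,L_{(1)}\bar\sigma^2 .
\end{equation}

Given a step size $\gamma$ and a variance target $\nu>0$, put
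$\vartheta:=1/(90\gamma\sqrt\kappa)$ and choose the design parameters as follows.
\begin{itemize}
\item If $\sigma_i=0$, then $w_i=1$. Otherwise $w_i$ is the largest power of two not
exceeding $\max\{1,\widetilde w(\sigma_i/L_i)\}$, where
$\widetilde w(x):=\vartheta\,\V^{-1/5}(x^2/\K(x))^{2/5}$.
\item $J_i$ is the largest integer such that $2^{J_i}w_i\le\max(w_i,P_i)$, where
$P_i:=\vartheta\,\Lambda^{-1/3}a_i^{-2/3}$.
\item With $Z:=\sum_i\varsigma_i/\sqrt{w_i}$ and $\mu_i:=\varsigma_i\sqrt{w_i}\,Z/\nu$,
for $0\le l\le J_i$,
\[
p_{i,l}:=2^{-3(J_i-l)/2},\qquad
m_{i,l}:=1+\lfloor2^{l/2}\mu_i/p_{i,l}\rfloor,\qquad
m_i^{\rm init}:=1+\lfloor\varsigma_i\bar\sigma/\nu\rfloor .
\]
\end{itemize}

\begin{theorem}\label{th:upper}
Assume A\ref{A1}, A\ref{A2}, A\ref{A3}, and let
$0<\gamma\le\min\{\vmin/L_{\dot W},\,1/(90\sqrt\kappa L_{(1)})\}$. Let $\tau$ be
uniform on $\{0,\dots,N-1\}$ and independent of the run. For every
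$\gamma'\ge\gamma$,
\begin{equation}\label{eq:main}
\E[\Delta_{\gamma'}(\hS_\tau)]\le\frac{18D}{\gamma\vmin N}+2880\,\kappa\nu .
\end{equation}
The choice $N=\lceil36D/(\gamma\vmin\epsilon)\rceil$, $\nu=\epsilon/(5760\kappa)$
gives $\E[\Delta_{\gamma'}(\hS_\tau)]\le\epsilon$ with
\begin{equation}\label{eq:cost}
\E[\NA]\le n+C\,\frac{\sqrt{\kappa n}\,L_{(2/3)}\,D}{\vmin\epsilon},\qquad
\E[\NMC]\le\E[\NA]+C\,\frac{\kappa\bar\sigma^2}{\epsilon}
+C\,\frac{\kappa^{3/2}\,\V D}{\vmin\epsilon^2}.
\end{equation}
If only $C_v$ is known, use $\sigma_i^2=C_v/2$ in the tuning and take every $w_i$
equal to the largest power of two not exceeding $\vartheta/L_{(1)}$. The same
conclusions then hold with $L_{(1)}C_v$ in place of $\V$.
\end{theorem}

The proof is in Section~\ref{sec:upper}. The costs \eqref{eq:cost} depend neither
on $\gamma$ nor on $L_{\dot W}$. In particular $\gamma'$ may be the step size of
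\cite{FM21}, so the two results control the same criterion. With the largest
admissible $\gamma$, the number of proximal calls is
$O(1+(L_{\dot W}/\vmin+\sqrt\kappa L_{(1)})D/(\vmin\epsilon))$.

Let us compare the bounds when $\kappa$ and $D/\vmin$ are of order one and
$L_{\dot W}$ is of order $\vmax L_{(1)}$, the value given by A\ref{A2} for a constant
$B$. The table shows the leading terms as $\epsilon\to0$. Its last two columns
are for the example $L_i=n\,i^{-3/2}$, $\sigma_i=1$, and use \eqref{eq:Vbound}.
\begin{center}
\begin{tabular}{l|cc|cc}
 & $\epsilon\,\NA$ & $\epsilon^2\NMC$ & $\epsilon\,\NA$ & $\epsilon^2\NMC$\\\hline
{\tt 3P-SPIDER} \cite{FM21,FM23} & $\sqrt nL_{(2)}$ & $\sqrt nL_{(2)}C_v$ & $n$ & $n$\\
Importance sampling, exact $\h_i$ \cite{TSBR} & $\sqrt nL_{(1)}$ & -- & $\sqrt n$ & --\\
Minibatch method \cite{GLZ}, Neyman allocation & $nL_{(1)}$ & $L_{(1)}\bar\sigma^2$ & $n$ & $1$\\
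Theorem~\ref{th:upper} & $\sqrt nL_{(2/3)}$ & $\V$ & $(\ln n)^{3/2}$ & $n^{-1/2}$
\end{tabular}
\end{center}

We turn to optimality. An \emph{algorithm} knows $\Sset$, $g$, $\hS_0$ and the
constants in A\ref{A1}--A\ref{A3}. It may be randomized. It adaptively requests
batches of draws of $\mathcal H_i$ under $\pi_{i,s}$, for arbitrary $i$ and
$s\in\Sset$. It may evaluate the maps $\Prox_{B(s),\gamma g}$ free of charge. Like
{\tt 3P-SPIDER}, it has no other access to $W$ or $B$. It returns any point
$\hS\in\Sset$.

\begin{theorem}\label{th:lower}
There are universal constants $c,\kappa_1>0$ with the following property. Fix any
$n\ge1$, $L_i>0$, $\sigma_i\ge0$, $D>0$ and $\vmax\ge\kappa_1\vmin>0$. Let $\epsilon$
be small enough, depending on these data, and let $\gamma>0$. Suppose an algorithm
satisfies $\E[\Delta_\gamma(\hS)]\le\epsilon$ on all problems, in all dimensions,
which obey A\ref{A1}--A\ref{A3} with these constants and
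$L_{\dot W}=\vmax L_{(1)}$. Then, over these problems,
\[
\sup\E[\NA]\ge c\,\frac{\sqrt{\kappa n}\,L_{(2/3)}\,D}{\vmin\epsilon},\qquad
\sup\E[\NMC]\ge c\,\frac{\kappa^{3/2}\,\V D}{\vmin\epsilon^2}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lower}. Since $\NMC\ge\NA$, both bounds in
\eqref{eq:cost} are optimal up to universal constants for small $\epsilon$. The
powers of $\kappa$ are obtained with a linear constraint. For $\Sset=\R^q$ and
$g=0$, the proof gives the same lower bounds without them.
Theorem~\ref{th:lower} does not cover $\kappa<\kappa_1$, nor classes with
$L_{\dot W}<\vmax L_{(1)}$, and no optimality is claimed for the number of proximal
calls.

\section{Application: logistic regression with random effects}
In the model of \cite[Section~4]{FM21}, the data are covariates $X_i\neq0$ and labels
$Y_i=\pm1$. Write $\varrho^2$ for the variance of the random effect and $\lambda$
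for the ridge parameter. With $U_i=X_i/\|X_i\|$, the metric is
$\Omega=(\varrho^{-2}n^{-1}\sum_iU_iU_i^T+2\lambda\mathrm I)^{-1}$, and the EM field is
$\h(s)=n^{-1}\sum_i\varrho^{-2}U_i\E[Z_i]-s$. Here $Z_i$ has density proportional to
\[
(1+e^{-Y_i\|X_i\|z})^{-1}e^{-(z-t_i)^2/(2\varrho^2)},\qquad t_i=\ps{U_i}{\Omega s}.
\]
An integration by parts (see also \cite{FM23}) gives
\[
\h(s)=-2\lambda\Omega s+\frac1n\sum_iU_i\frac{\E[Z_i]-t_i}{\varrho^2}
=-2\lambda\Omega s+\frac1n\sum_iY_iX_i\,\E\big[(1+e^{Y_i\|X_i\|Z_i})^{-1}\big].
\]
View this as a sum of $n+1$ terms. The first is explicit, with $a_0=1$ and
$\varsigma_0=0$. For the others, the integrand lies in $[0,1]$, so
$\varsigma_i=\|X_i\|/(2n)$ is admissible.

The negative log-density of $Z_i$ has second derivative in
$[\varrho^{-2},\varrho^{-2}+\|X_i\|^2/4]$. By the Brascamp--Lieb and Cram\'er--Rao
inequalities, $1/\mathrm{Var}(Z_i)$ lies in the same interval. The derivative of
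$\varrho^{-2}(\E[Z_i]-t_i)$ in $t_i$ is $\varrho^{-4}\mathrm{Var}(Z_i)-\varrho^{-2}$,
whose modulus is thus at most $\|X_i\|^2/4$ for every $\varrho$. Hence
$a_i=\|\Omega\|\|X_i\|^2/(4n)$ is admissible, and
\[
\Lambda\le C\big(1+\sqrt n\,\|\Omega\|M^{3/2}\big),\qquad\V\le2\|\Omega\|M^3,\qquad
M:=\frac1n\sum_i\|X_i\|^{4/3}.
\]
Both quantities are controlled by the empirical moment of order $4/3$ of the
covariates. With the same Lipschitz bounds, uniform sampling involves the moment
of order $4$, and importance sampling the moment of order $2$.

\section{Proof of Theorem~\ref{th:upper}}\label{sec:upper}
Set $\hS_k=\hS_0$ for $k<0$ and $\hS_k=\hS_N$ for $k>N$. For a period $w$,
\emph{block $r$} is the set $\{(r-1)w,\dots,rw-1\}$. Define
\[
\h^w:=\frac1n\sum_{i:w_i=w}\h_i,\qquad A_w:=\sum_{i:w_i=w}a_i,\qquad
\Gamma:=\sum_w(wA_w)^2,\qquad\mathcal E:=\sum_k\|\hS_{k+1}-\hS_k\|^2 .
\]
The map $\h^w$ is $A_w$-Lipschitz. Let $f^w_k:=\h^w(\hS_k)$, and let $\bar f^w_r$ be
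its mean over block $r$.

\begin{lemma}\label{lem:periods}
$\Gamma\le3\vartheta^2$ and $Z^2\le8\V/\vartheta$.
\end{lemma}
\begin{proof}
The condition on $\gamma$ gives $A_1\le L_{(1)}\le\vartheta$. This settles the case
where all $\sigma_i$ vanish. Otherwise put $\varphi(x)=(\K(x)^3/x)^{2/5}$. Since
$\K$ is nondecreasing and $\K(x)/x$ is nonincreasing, for $t\ge1$
\[
t^{2/5}\le\widetilde w(tx)/\widetilde w(x)\le t^{4/5},\qquad
\varphi(tx)\ge t^{-2/5}\varphi(x).
\]
So for each $j\in\Z$ there is a unique $x_j$ with $\widetilde w(x_j)=2^j$, and
$x_{j+1}\ge2^{5/4}x_j$. It follows that
$\int_{x_j}^{x_{j+1}}\varphi(x)\,\mathrm dx/x\ge\frac52(1-2^{-1/2})\varphi(x_j)
\ge\varphi(x_j)/2$. Hence $\sum_j\varphi(x_j)\le2\V^{2/5}$.

Let $\mathcal C_j=\{i:x_j\le\sigma_i/L_i<x_{j+1}\}$; on this set $w_i=\max(1,2^j)$.
By the definition of $\K$, $\sum_{\mathcal C_j}a_i\le\K(x_j)/x_j$ and
$\sum_{\mathcal C_j}\varsigma_i\le\K(x_{j+1})$. Substituting
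$2^j=\widetilde w(x_j)=\widetilde w(x_{j+1})/2$ gives
\[
\Big(2^j\sum_{\mathcal C_j}a_i\Big)^2\le\vartheta^2\V^{-2/5}\varphi(x_j),\qquad
2^{-j/2}\sum_{\mathcal C_j}\varsigma_i\le\sqrt{2/\vartheta}\;\V^{1/10}\varphi(x_{j+1}).
\]
Sum the first bound over $j\ge1$ and add $A_1^2$. Sum the second over $j\in\Z$.
\end{proof}

The next lemma is deterministic. The triangle inequality alone would give
$(\sum_wwA_w)^2$ in place of $\Gamma$. The telescoping in its proof is the
noise-shaping mechanism of sigma-delta quantization \cite{DD}.

\begin{lemma}\label{lem:haar}
For $k\ge0$ and $r=\lfloor k/w\rfloor$, let
$b^w_k:=2\bar f^w_r-\bar f^w_{r-1}-f^w_k$. Then
$\sum_{k\ge0}\|\sum_wb^w_k\|^2\le144\,\Gamma\,\mathcal E$.
\end{lemma}
\begin{proof}
Each $b^w$ has finite support, so it lies in $\ell^2(\mathbb N;\R^q)$, whose norm we
denote by $|\cdot|$. Let $\Pi_l$ average over the intervals $[t2^l,(t+1)2^l)$,
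$t\in\mathbb N$. These are decreasing orthogonal projections, $\Pi_0$ is the
identity, and $\Pi_lb^w\to0$ as $l\to\infty$.

Fix $w=2^j$ and drop the superscript. Let
$\rho^2=\sum_k\|f_{k+1}-f_k\|^2\le A_w^2\mathcal E$. If $l\le j$, then $b+f$ is
constant on the intervals of length $2^l$. The Cauchy--Schwarz inequality on each
interval gives
\[
|b-\Pi_lb|=|f-\Pi_lf|\le2^l\rho .
\]
If $l\ge j$, put $d_r=\bar f_r-\bar f_{r-1}$ and $M=2^{l-j}$. Then
$\sum_r\|d_r\|^2\le w^{-1}\sum_k\|f_k-f_{k-w}\|^2\le w\rho^2$. The mean of $b$ over
block $r+1$ is $d_r-d_{r+1}$, so its mean over $[t2^l,(t+1)2^l)$ is
$(d_{tM}-d_{(t+1)M})/M$. Therefore
\[
|\Pi_lb|^2\le2^l\cdot4w\rho^2/M^2=4w^2\rho^2/M .
\]
Use the first bound at $l+1$ when $l<j$, and the second when $l\ge j$. In both cases
\[
|(\Pi_l-\Pi_{l+1})b^w|\le2\cdot2^{-|l-j|/2}\,wA_w\sqrt{\mathcal E}.
\]
Finally $|\sum_wb^w|^2=\sum_l|\sum_w(\Pi_l-\Pi_{l+1})b^w|^2$. Conclude by Young's
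convolution inequality, since $2\sum_{l\in\Z}2^{-|l|/2}\le12$.
\end{proof}

\begin{lemma}\label{lem:error}
The errors $e_k:=H_k-\h(\hS_k)$ satisfy
$\sum_{k<N}\E\|e_k\|^2\le1008\,\vartheta^2\,\E[\mathcal E]+144N\nu$.
\end{lemma}
\begin{proof}
All variables below are square integrable, by induction on $k$ and the pathwise
inequality \eqref{eq:descent}. Write $e_k=\sum_wb^w_k+2\eta_k-\eta'_k$, where
\[
\eta_k:=\frac1n\sum_i\Sm_{i,\lfloor k/w_i\rfloor}-\sum_w\bar f^w_{\lfloor k/w\rfloor},
\]
and $\eta'_k$ is the same expression with each index $r$ replaced by $\max(r-1,0)$.

\emph{Decomposition.} Let $\xi_{w,r}=\h^w(\tS^w_r)-\bar f^w_r$, so that
$\xi_{w,0}=0$. Let $\zeta_{i,r}$ be $1/n$ times the deviation of $\Sm_{i,r}$ from its
conditional mean given everything drawn before. The \emph{chain} of $(i,r)$ starts
at $r$, moves from an index $r'$ of level $l<J_i$ to $r'-2^l$, and stops at an
index of level $J_i$ or at $0$. Apart from $0$, it contains at most one index of
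each level. By Step~1(b), $n^{-1}(\Sm_{i,r}-\h_i(\tS^{w_i}_r))$ is the sum of the
$\zeta_{i,r'}$ along this chain.

Thus $\eta_k$ is a sum of distinct variables $\xi$ and $\zeta$ with deterministic
indices. Each is centered given everything drawn before it, so they are
orthogonal in $L^2$. Moreover, if $r$ has level $l<J_i$ and $w=w_i$,
\begin{equation}\label{eq:zeta}
\E\|\zeta_{i,r}\|^2\le\frac{a_i^2}{p_{i,l}}\E\|\tS^w_r-\tS^w_{r-2^l}\|^2
+\frac{2\varsigma_i^2}{p_{i,l}m_{i,l}} .
\end{equation}
At level $J_i$ only the second term is needed, and
$\E\|\zeta_{i,0}\|^2\le\varsigma_i^2/m_i^{\rm init}$. We now bound the three
contributions to $\sum_{k<N}\E\|\eta_k\|^2$.

\emph{Anchors.} We have
$\|\xi_{w,r}\|^2\le A_w^2\,w\sum_{k\in\text{block }r}\|\hS_{k+1}-\hS_k\|^2$, and
$\xi_{w,r}$ appears for at most $w$ values of $k$. The contribution is at most
$\Gamma\,\E[\mathcal E]$.

\emph{Coins.} An index $r$ of level $l<J_i$ belongs only to the chains of
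$r,\dots,r+2^l-1$, so it appears for at most $2^lw$ values of $k$. The quantity
$\|\tS^w_r-\tS^w_{r-2^l}\|^2$ is at most $2^{l+1}w$ times the sum of the squared
increments over the blocks $r-2^l,\dots,r$. These ranges are disjoint for distinct
$r$ of level $l$. The first terms in \eqref{eq:zeta} thus contribute at most
$\E[\mathcal E]$ times
\[
\sum_i\sum_{l<J_i}\frac{2a_i^24^lw_i^2}{p_{i,l}}
=2\sum_ia_i^2(2^{J_i}w_i)^2\sum_{l<J_i}2^{-(J_i-l)/2}
\le5\sum_ia_i^2P_i^2=5\vartheta^2 .
\]
Here we used that $2^{J_i}w_i\le P_i$ whenever $J_i\ge1$.

\emph{Monte Carlo.} For each $k$, the remaining terms add up to at most
\[
\sum_{i:\sigma_i>0}\Big(\frac{\varsigma_i^2}{m_i^{\rm init}}
+\frac{2\varsigma_i^2}{\mu_i}\sum_{l\ge0}2^{-l/2}\Big)\le\nu+7\nu .
\]

Hence $\sum_{k<N}\E\|\eta_k\|^2\le(\Gamma+5\vartheta^2)\E[\mathcal E]+8N\nu$. The same
counts apply to $\eta'_k$. With Lemma~\ref{lem:haar} and Minkowski's inequality,
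\[
\sum_{k<N}\E\|e_k\|^2\le288\,\Gamma\,\E[\mathcal E]
+18\big\{(\Gamma+5\vartheta^2)\E[\mathcal E]+8N\nu\big\}.
\]
It remains to use $\Gamma\le3\vartheta^2$.
\end{proof}

\noindent\textbf{Descent.} This is the usual argument for variable metric proximal
steps (see \cite{FM23}). Let $B_k=B(\hS_k)$, $d_k=(\hS_{k+1}-\hS_k)/\gamma$ and
$F=W+g$. Since $B_k(H_k-d_k)\in\partial g(\hS_{k+1})$ and
$\gamma L_{\dot W}\le\vmin$,
\begin{equation}\label{eq:descent}
F(\hS_{k+1})-F(\hS_k)\le\gamma\ps{e_k}{d_k}_{B_k}-\frac\gamma2\|d_k\|_{B_k}^2
\le\gamma\|e_k\|_{B_k}^2-\frac\gamma4\|d_k\|_{B_k}^2 .
\end{equation}
Put $\mathcal D=\sum_{k<N}\E\|d_k\|_{B_k}^2$,
$\mathcal R=\sum_{k<N}\E\|e_k\|_{B_k}^2$ and $\mathcal Y=144\vmax N\nu$. Summing
\eqref{eq:descent} gives $\mathcal D\le4D/\gamma+4\mathcal R$. Since
$\E[\mathcal E]\le\gamma^2\mathcal D/\vmin$ and $1008/90^2\le1/8$,
Lemma~\ref{lem:error} gives $\mathcal R\le\mathcal D/8+\mathcal Y$. Therefore
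$\mathcal D\le8D/\gamma+8\mathcal Y$ and $\mathcal R\le D/\gamma+2\mathcal Y$.

Let $u_\gamma=\{\Prox_{B_k,\gamma g}(\hS_k+\gamma\h(\hS_k))-\hS_k\}/\gamma$. The
proximal map is nonexpansive for $\|\cdot\|_{B_k}$, so
$\|u_\gamma-d_k\|_{B_k}\le\|e_k\|_{B_k}$. Monotonicity of $\partial g$ gives
$\ps{u_\gamma-u_{\gamma'}}{\gamma u_\gamma-\gamma'u_{\gamma'}}_{B_k}\le0$, whence
\[
(\|u_\gamma\|_{B_k}-\|u_{\gamma'}\|_{B_k})
(\gamma\|u_\gamma\|_{B_k}-\gamma'\|u_{\gamma'}\|_{B_k})\le0 .
\]
For $\gamma'\ge\gamma$ this forces $\|u_{\gamma'}\|_{B_k}\le\|u_\gamma\|_{B_k}$. Thus
$\vmin\sum_{k<N}\E[\Delta_{\gamma'}(\hS_k)]\le2\mathcal D+2\mathcal R
\le18D/\gamma+20\mathcal Y$, which is \eqref{eq:main}.

\medskip\noindent\textbf{Costs.} For the term $\#i$, at most $(N-1)/(2^lw_i)$
indices $r\ge1$ have level $l$. Each costs at most $2p_{i,l}$ approximations in
expectation. Since $2^{J_i}w_i>P_i/2$,
\[
\E[\NA]\le n+\sum_i\frac{2(N-1)}{2^{J_i}w_i}\sum_{l\le J_i}2^{-(J_i-l)/2}
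\le n+14(N-1)\frac{\Lambda}{\vartheta}.
\]
By the choice of the sample sizes and Lemma~\ref{lem:periods},
\[
\E[\NMC-\NA]\le\frac{\bar\sigma^2}\nu+7(N-1)\sum_i\frac{\mu_i}{w_i}
=\frac{\bar\sigma^2+7(N-1)Z^2}{\nu}
\le\frac{\bar\sigma^2}\nu+56(N-1)\frac{\V}{\vartheta\nu}.
\]
Now $(N-1)/\vartheta\le3240\sqrt\kappa D/(\vmin\epsilon)$, and \eqref{eq:cost} follows.

\medskip\noindent\textbf{The tuning based on $C_v$.} Here $\Gamma\le\vartheta^2$ and
$Z^2\le L_{(1)}C_v/\vartheta$ directly. The variance bounds were used only in the
Monte Carlo contribution of Lemma~\ref{lem:error}. Now $w_i$, $\mu_i$ and
$m_i^{\rm init}$ do not depend on $i$. The index of level $l$ in the chain of $(i,r)$,
if there is one, is $2^l\lfloor r/2^l\rfloor$ for every $i$. So at each level the
variances are summed over $i$ at common anchors, where their sum is at most
$nC_v/2$. The bound $8\nu$ is unchanged. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}
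Sections~\ref{sec:groups}--\ref{sec:info} prove the two bounds without the powers of
$\kappa$, for $\Sset=\R^q$, $g=0$ and $\vmax=\kappa_0\vmin$ with $\kappa_0$ universal.
The proximal map is then the identity and $\Delta_\gamma=\|\h\|^2$.
Section~\ref{sec:lift} adds the powers of $\kappa$.

Dividing $W$ and $B$ by $\vmin$, we assume $\vmin=1$. Until Section~\ref{sec:lift} we
also work with the rescaled functions $\epsilon^{-1/2}\h_i(\sqrt\epsilon\,\cdot)$ and
$\epsilon^{-1}W(\sqrt\epsilon\,\cdot)$. The Lipschitz constants are unchanged, the
precision is $1$, the gap is $D/\epsilon$, and the variances are
$\sigma_i^2/\epsilon$.

The hard instance has a clock coordinate $t$ and many memory coordinates $z_j$. As
$t$ advances, each group of terms pushes its memory coordinates, one at a time and
at its own pace, in hidden directions $\theta_j=\pm1$. The field is small only at
points where most of these signs are right.

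\subsection{Groups and scales}\label{sec:groups}
We treat $\NA$ (case A) and $\NMC$ (case MC) together. In case MC we may assume
$\V>0$. For $u\in\Z$, define the following, keeping only the nonempty groups
$\mathcal I_u$, of size $n_u$:
\[
\begin{array}{lllll}
\text{A:}&\mathcal I_u=\{i:2^u\le a_i<2^{u+1}\},&\alpha_u=2^u\sqrt{n_u},&c_u=n_u\alpha_u,&p=3;\\[2pt]
\text{MC:}&\mathcal I_u=\{i:2^u\le\sigma_i/L_i<2^{u+1}\},&\alpha_u=\sum_{\mathcal I_u}a_i,&c_u=4^u\alpha_u^3,&p=5.
\end{array}
\]
In both cases $\sum_u\alpha_u\le L_{(1)}$. Set
\[
R:=\Big(\sum_uc_u^{2/p}\Big)^{p/2},\qquad\delta_u:=(c_u/R)^{1/p},\qquad
\ell_u:=\delta_u/\alpha_u ,
\]
so that $\sum_u\delta_u^2=1$. In case A, $R\ge\Lambda/2$. In case MC,
$\K(x)\le\sum_u\alpha_u\min(x,2^{u+1})$. So for $x\in[2^l,2^{l+1})$,
\[
x^{-1/3}\K(x)\le2\sum_u2^{-|l-u|/3}c_u^{1/3},
\]
and Young's inequality in $\ell^{6/5}(\Z)$ gives $R\ge c\V$.

Discard the groups with $\delta_u<\alpha_u/(2L_{(1)})$. Their weights $\delta_u^2$
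sum to at most $1/4$. The remaining groups satisfy
\begin{equation}\label{eq:scales}
1/\ell_u\le2L_{(1)},\qquad3/4\le\textstyle\sum_u\delta_u^2\le1 .
\end{equation}
Let $T=c_0D/\epsilon$, with $c_0$ universal and fixed below, and
$m_u=\lceil T/\ell_u\rceil$. The numbers $\delta_u,\ell_u,R$ do not depend on
$\epsilon$, so we may assume $T\ge\max_u\ell_u$.

Give group $u$ a set $\mathcal J_u$ of $m_u$ coordinates. For $j\in\mathcal J_u$, write
$\delta_j,\ell_j,m_j$ for $\delta_u,\ell_u,m_u$. Draw independent uniform signs
$\theta_j$. For $i\in\mathcal I_u$ and $j\in\mathcal J_u$, choose coefficients such that
\begin{equation}\label{eq:coef}
\textstyle\sum_{i\in\mathcal I_u}\xi_{ij}=\theta_j,\qquad|\xi_{ij}|\le a_i/\alpha_u ,
\end{equation}
as follows. In case MC, $\xi_{ij}=\theta_ja_i/\alpha_u$. In case A, let $k_u$ be the
smallest integer $\ge\sqrt{n_u}$ with the parity of $n_u$; then
$k_u\le\min(n_u,3\sqrt{n_u})$. Given $\theta$, the columns
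$(k_u\xi_{ij})_{i\in\mathcal I_u}$ are independent and uniform among the sign vectors
with sum $k_u\theta_j$.

\subsection{The hard instance}
Fix four smooth functions on $\R$:
\begin{itemize}
\item $\psi\ge0$, supported in $[1/3,2/3]$, with integral $2\pi$;
\item $\beta$, with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$;
\item $\phi$, with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$;
\item $\rho$, with $-1\le\rho'\le0$, $\rho'=-1$ on $(-\infty,8]$ and $\rho=0$ on $[9,\infty)$.
\end{itemize}
A point is $s=(t,(z_j)_j)$, and $\hS_0=0$. If $j$ is element number
$r\in\{0,\dots,m_u-1\}$ of $\mathcal J_u$, put
\[
\psi_j(t)=\sum_{k\in\Z}\psi(t/\ell_j-r-km_j),\qquad
\Psi_j(t)=\frac1{\ell_j}\int_0^t\psi_j,\qquad v_j(t)=\frac{2\pi t}{m_j\ell_j},
\]
and define $\beta_j$ from $\beta$ as $\psi_j$ is from $\psi$. Call $j$ \emph{active} if
$\lfloor t/\ell_j\rfloor\equiv r \pmod{m_j}$. Each group has exactly one active
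coordinate. For the others, $\psi_j$, $\beta_j$ and their derivatives vanish. Also
\begin{equation}\label{eq:Psi}
|\Psi_j-v_j|\le2\pi,\qquad\beta_j(t)<1\ \Longrightarrow\ \Psi_j(t)\in2\pi\Z .
\end{equation}
Set $y_j=z_j/(\delta_j\ell_j)$ and $x_j=\theta_jy_j-\Psi_j(t)$.

Let $f^0$ be the field with $t$-coordinate $2$ and $z_j$-coordinate
$-\delta_j(1-\beta_j)\sin y_j$. It does not depend on the hidden signs. For
$i\in\mathcal I_u$, let $f^i$ have $z_j$-coordinate $2\delta_j\xi_{ij}\psi_j(t)$ for
$j\in\mathcal J_u$, and all other coordinates zero. If $i$ is in no remaining group,
$f^i=0$. Put $f=f^0+\sum_{i=1}^nf^i$, $C_0=4+8\|\psi\|_\infty^2$, and
\[
U(s)=C_0\sum_j\delta_j^2\ell_j\,\Phi(x_j,v_j),\qquad
\Phi(x,v)=3(1-\cos x)+\rho\big(x-\tfrac12\sin2x+v\big).
\]
Then $U\ge0$ and $U(0)\le18C_0T$. Finally set $G=-\nabla U$ and
\[
\mathsf e(s)=\sum_j\frac{\delta_j^2}{m_j}\phi(\theta_jy_j),\qquad
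\chi=\phi(12\,\mathsf e-1).
\]

\begin{lemma}\label{lem:cone}
There is a universal $C_1\ge1$ such that, wherever $\chi<1$,
\begin{equation}\label{eq:cone}
\|f\|^2\le\ps Gf,\qquad\|G\|^2\le C_1\ps Gf .
\end{equation}
Moreover $f^i$ is $Ca_i$-Lipschitz, and $f^0$, $G$ and $\chi\,(G/C_1-f)$ are
$CL_{(1)}$-Lipschitz.
\end{lemma}
\begin{proof}
By \eqref{eq:coef} and \eqref{eq:Psi}, the derivatives of $x_j$ and $v_j$ in the
direction $f$ are $-(1-\beta_j)\sin(x_j)/\ell_j$ and $4\pi/(m_j\ell_j)$. We have
$\partial_v\Phi=\rho'\le0$ and $\partial_x\Phi=(3+2\rho'\sin x)\sin x$, where the first
factor lies in $[1,5]$. If $\phi(\theta_jy_j)>0$, the argument of $\rho$ is at most
$1+2\pi+1/2<8$, so $\rho'=-1$. With $\Sigma=\sum_j\delta_j^2(1-\beta_j)\sin^2x_j$,
this gives
\[
\ps Gf\ge C_0(\Sigma+4\pi\,\mathsf e).
\]
If $\chi<1$, then $\mathsf e>1/12$, and so $\ps Gf\ge C_0(\Sigma+1)$.

Only one coordinate per group is active, so
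$\|f\|^2\le4+8\|\psi\|_\infty^2+2\Sigma\le C_0(\Sigma+1)$. Likewise
\[
\partial_{z_j}U=C_0\delta_j\theta_j\,\partial_x\Phi,\qquad
\partial_tU=C_0\sum_j\delta_j^2\big(-\psi_j\,\partial_x\Phi+2\pi\rho'/m_j\big)
\]
give $\|G\|^2\le C(\Sigma+1)$. This proves \eqref{eq:cone}.

The Lipschitz constant of $f^i$ is at most
$2\|\psi'\|_\infty\delta_ua_i/(\alpha_u\ell_u)=Ca_i$. The first and second
derivatives of $\Phi$ are bounded. Let $\varepsilon_j=1/m_j+\mathbf 1\{j\text{ active}\}$.
The $zz$ block of $\nabla^2U$ is diagonal, and
\[
|\partial^2_{z_j}U|\le\frac C{\ell_j},\qquad
|\partial_t\partial_{z_j}U|\le\frac{C\delta_j\varepsilon_j}{\ell_j},\qquad
|\partial_t^2U|\le C\sum_j\frac{\delta_j^2\varepsilon_j}{\ell_j}.
\]
Since $\sum_{\mathcal J_u}\varepsilon_j=2$, \eqref{eq:scales} gives
$\|\nabla^2U\|\le CL_{(1)}$. The $z_j$-coordinate of $f^0$ depends only on $(z_j,t)$,
and its two partial derivatives obey the first two bounds. So $f^0$ and $f$ are
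$CL_{(1)}$-Lipschitz. Lastly, $T\le m_u\ell_u\le2T$ gives
\[
\|\nabla\chi\|^2\le C\sum_u\frac{\delta_u^2}{m_u\ell_u^2}\le\frac{CL_{(1)}}T,\qquad
\|f\|^2+\|G\|^2\le C\Big(1+\sum_u\delta_u^2m_u\Big)\le CL_{(1)}T .
\]
The product rule gives the last claim.
\end{proof}

Define the terms of the finite sum by
\begin{equation}\label{eq:hard}
\frac1n\h_i=\frac{a_i}{L_{(1)}}\big\{f^0+\chi\,(G/C_1-f)\big\}+f^i,
\qquad\text{so that}\qquad\h=(1-\chi)f+\chi\,G/C_1 .
\end{equation}
For fixed $G$, the conditions \eqref{eq:cone} are convex in $f$ and hold for the
vector $G/C_1$. Hence they hold for $\h$ at every point. Where $\h=0$ they force
$G=0$, and we set $B=\mathrm I$. Elsewhere set
\[
B=\mathrm I+\frac{(2G-\h)(2G-\h)^T}{\ps{2G-\h}{\h}} .
\]
The denominator is at least $\ps G\h>0$, and $\|2G-\h\|^2\le(4C_1-3)\ps G\h$. So the
spectrum of $B$ lies in $[1,4C_1]$, and $B\h=2G=-\nabla(2U)$.

By Lemma~\ref{lem:cone}, $\h_i$ is $C_2L_i$-Lipschitz for a universal $C_2\ge1$. The
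dilated functions $\h_i(\cdot/C_2)$, $B(\cdot/C_2)$ and $W=2C_2U(\cdot/C_2)$
therefore satisfy A\ref{A1} and A\ref{A2}, with $\vmax=\kappa_0$ and
$L_{\dot W}=\kappa_0L_{(1)}$ for a universal $\kappa_0\ge1$. The gap is at most
$D/\epsilon$ if $c_0=1/(36C_0C_2)$. The dilation only relabels the query points, and
we ignore it below.

Take $\mathcal H_i$ equal to the identity. In case A, and for indices in no remaining
group, $\pi_{i,s}$ is the Dirac mass at $\h_i(s)$. In case MC, for $i\in\mathcal I_u$, a
draw is $\h_i(s)$ plus an $\mathcal N(0,\sigma_i^2/\epsilon)$ noise on the active
coordinate of $\mathcal J_u$. Thus A\ref{A3} holds.

\subsection{The information bound}\label{sec:info}
A \emph{query} means one batch in case A and one draw in case MC. Let $R'=R$ in case
A and $R'=R/\epsilon$ in case MC. Put $Q=c_1R'T$, with $c_1$ a small universal
constant. Stop the algorithm, with output $0$, if it is about to exceed $Q$ queries.

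The \emph{reference run} is the run of this stopped algorithm, with the same
randomness, when $\chi$ is replaced by $0$ in \eqref{eq:hard}. It produces a list of
at most $Q+1$ points: the queries and the output. Let $Q_u$ be its number of
queries to $\mathcal I_u$. Let $I_u$ be the mutual information between
$(\theta_j)_{j\in\mathcal J_u}$ and this list.

\begin{lemma}\label{lem:info}
$I_u\le C\,\E[Q_u]/(R'\delta_u^2\ell_u)$.
\end{lemma}
\begin{proof}
Condition on the seed of the algorithm and on all the randomness of the other
groups. These are independent of group $u$, and given them the list is a function
of the answers from $\mathcal I_u$. We apply the chain rule to these answers. Given the
past, the law of an answer depends on the signs only through $\theta_j$, where $j$ is
the active coordinate. Its information is at most the larger of the two
Kullback--Leibler divergences between the laws under $\theta_j=1$ and $\theta_j=-1$.

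In case MC the two laws are Gaussian, with variance $\sigma_i^2/\epsilon$ and means
differing by $4\delta_uL_i\psi_j/\alpha_u$. The divergence is at most
$C\epsilon\delta_u^2/(4^u\alpha_u^2)=C/(R'\delta_u^2\ell_u)$.

In case A we have $n_u=R'\delta_u^2\ell_u$, and we may let a query reveal the sign
$k_u\xi_{ij}$. If $n_u<144$, its information is at most $\ln2\le100/n_u$. Otherwise
$k_u\le n_u/4$. In that case we also reveal $\theta_j$ as soon as at least $n_u/4$
entries of column $j$ are known. This happens at most $4Q_u/n_u$ times and costs at
most $\ln2$ each time. Later answers from that column carry no information, and
neither do repeated entries.

There remains a new entry in a column with $r<n_u/4$ known entries, of sum $S$. By
exchangeability its conditional mean is $(k_u\theta_j-S)/(n_u-r)$. The two possible
means $\mu,\mu'$ lie in $[-2/3,2/3]$ and differ by at most $8/\sqrt{n_u}$. The
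divergence is at most the chi-square divergence
$(\mu-\mu')^2/(1-\mu'^2)\le116/n_u$.
\end{proof}

Say that a point \emph{solves} group $u$ if $\theta_jz_j\le0$ for fewer than $m_u/3$
indices $j\in\mathcal J_u$. By Hoeffding's inequality, a fixed point does so with
probability at most $e^{-m_u/18}$. Let $E_u$ be the event that some point of the list
solves group $u$. If the list were independent of the signs, $E_u$ would have
probability at most $(Q+1)e^{-m_u/18}$. This is at most $e^{-m_u/36}$ for small
$\epsilon$, because $Q=O(\epsilon^{-2})$ while $m_u$ is of order $1/\epsilon$. Data
processing applied to the indicator of $E_u$ (Fano's inequality) yields
\[
\PP(E_u)\le36\,(I_u+\ln2)/m_u .
\]

At a point where $\chi>0$ we have $\mathsf e<1/6$. The groups it does not solve then
have total weight $\sum\delta_u^2<1/2$. By \eqref{eq:scales}, those it solves have
weight more than $1/4$. Using Lemma~\ref{lem:info}, $m_u\ell_u\ge T$ and
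$\sum_uQ_u\le Q$,
\[
\PP(\chi>0\text{ somewhere on the list})\le4\sum_u\delta_u^2\,\PP(E_u)
\le\frac{CQ}{R'T}+\frac{144}{\min_um_u}\le\frac14
\]
for $c_1$ and $\epsilon$ small enough. Outside this event, the stopped run on the true
instance coincides with the reference run, by induction on the queries. Its output
then satisfies $\|\h\|^2=\|f\|^2\ge4$.

Suppose the expected number of queries were at most $Q/4$ on every instance. By
Markov's inequality the algorithm would be stopped with probability at most $1/4$.
Then $\E\|\h(\hS)\|^2\ge4\cdot\frac12>1$ on average over the instances, a
contradiction. So some instance needs more than $Q/4$ queries in expectation. In the
original scale, this reads
\begin{equation}\label{eq:base}
\sup\E[\NA]\ge c\Lambda D/\epsilon,\qquad\sup\E[\NMC]\ge c\V D/\epsilon^2 .
\end{equation}

\subsection{Dependence on the condition number}\label{sec:lift}
Let $\kappa\ge\kappa_1:=7\kappa_0$ and $a=\sqrt{\kappa/\kappa_1}\ge1$. Take the smooth
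instances $(W^0,B^0,\h_i^0)$ on $\R^q$ built above, for the constants $L_i$,
$a\sigma_i$ and $aD/2$. In $\R^{2q}$, let $\Sset=\R^q\times\{0\}$, $g=0$ on $\Sset$, and
\[
\h_i(x,0)=\big(0,\ a^{-1}\h_i^0(ax)\big),\qquad
W(x,y)=\tfrac2aW^0(ax)+a\ps{y}{(2\nabla W^0-3\h^0)(ax)} .
\]
The draws are transformed like $\h_i$. Let $B(x,0)$ be the matrix of the quadratic form
\[
(x',y')\mapsto2\|x'+ay'\|^2_{B^0(ax)}+3a^2\|y'\|^2 .
\]

Since $2\|x'+ay'\|^2\ge\|x'\|^2-2a^2\|y'\|^2$, the eigenvalues of $B$ are at least
$1$. They are at most $2\kappa_0(1+a^2)+3a^2\le\kappa$. On $\Sset$,
\[
B\h=\big(2B^0\h^0,\ 2aB^0\h^0+3a\h^0\big)(ax)=-\nabla W ,
\]
and this map has Lipschitz constant at most
$\{2a\kappa_0+a^2(2\kappa_0+3)\}L_{(1)}\le\kappa L_{(1)}$. Each $\h_i$ is
$L_i$-Lipschitz with variance at most $\sigma_i^2$, and the gap on $\Sset$ is at most
$D$. So the new instance belongs to the class of Theorem~\ref{th:lower}.

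Its proximal map is $(x',y')\mapsto(x'+ay',0)$ whatever $B^0$ is, so it reveals
nothing. Moreover $\Delta_\gamma(x,0)=\|\h^0(ax)\|^2$. An algorithm for the new
instances is therefore an algorithm for the old ones, with the same costs. A change
of variable in \eqref{eq:LV} shows that multiplying all the $\sigma_i$ by $a$
multiplies $\V$ by $a^2$. Hence \eqref{eq:base} gives the lower bounds
$c\,a\Lambda D/\epsilon$ and $c\,a^3\V D/\epsilon^2$, as claimed. \qed

\end{document}
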